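# The Price of Proper Learning under Endogenous Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that screens applicants reveals outcomes only for those it accepts. We study the batched model of Anonymous (2026), with $T$ rounds of $n$ i.i.d. examples and a class of VC dimension $d$. A proper learner must use one hypothesis for each whole batch. The known agnostic regret bound for such learners is $O(n\beta_0)+\widetilde O(d^{1/3}(nT)^{2/3})$, where $\beta_0$ is the mass of the disagreement region. We improve it to
$$(1+\alpha)(c_{\rm fp}+c_{\rm fn})\,n\beta+\widetilde O(\alpha^{-2}\sqrt{dnT})\qquad\text{for every }\alpha\in(0,1].$$
Here $c_{\rm fp},c_{\rm fn}$ are the error costs, and $\beta\le\beta_0$ is the disagreement mass that the initial classifier rejects. The coefficient $c_{\rm fp}+c_{\rm fn}$ is optimal already for $d=1$. In the realizable setting, we show that the minimax proper regret is $\Theta(n+\sqrt{dnT})$, with no logarithmic factor. For unrestricted learners, the minimax regret is $\Theta(\sqrt{dnT})$ in the realizable setting and $\Theta(d^{1/3}n^{2/3})+\widetilde\Theta(\sqrt{dnT})$ in the agnostic setting.

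## 1 Introduction

A bank never learns whether a rejected applicant would have repaid. It can correct a poor lending rule only by accepting people whom that rule rejects. If it must also apply one approved rule to an entire cohort, then every experiment is large, and some experiments are unavailable.

Anonymous (2026) formalized this problem as a batched statistical version of apple tasting. That work shows that empirical risk minimization (ERM) can fail. It gives algorithms both for *unrestricted* learners, which may accept any instance, and for *proper* learners, which use one member of a class $\mathcal H$ per round. With $N=nT$ examples in total, its bounds grow as $\sqrt N$, up to logarithms, for noiseless labels, and as $N^{2/3}$ for noisy labels. Proper learners pay an additional term linear in $n$. We ask:

*How much must a learner pay for noisy labels, and how much for being proper?*

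The table gives our answers for unit costs, in the worst case over classes of VC dimension $d$ and over distributions. In its last column, $\widetilde\Theta$ hides a factor of at most $\sqrt{\log(eN/d)}$.

| Learner | Setting | Anonymous (2026) | This paper |
|---|---|---|---|
| Unrestricted | Realizable | $O(\sqrt{dN\log N\log T})$ | $\Theta(\sqrt{dN})$ |
| Unrestricted | Agnostic | $O(d^{1/3}N^{2/3})$ | $\Theta(d^{1/3}n^{2/3})+\widetilde\Theta(\sqrt{dN})$ |
| Proper | Realizable | $O(n+\sqrt{dN\log(eN/d)})$ | $\Theta(n+\sqrt{dN})$ |
| Proper | Agnostic | $O(n)+\widetilde O(d^{1/3}N^{2/3})$ | $\Theta(n)+\widetilde\Theta(\sqrt{dN})$ |

**Main contributions.**

1. **Agnostic proper learning with the optimal linear term.** A deterministic proper learner attains square-root regret plus a linear term whose coefficient is arbitrarily close to $c_{\rm fp}+c_{\rm fn}$ (Theorem 3). No smaller coefficient is possible (Proposition 1). This determines the minimax regret up to a factor $1+o(1)$ when $T\to\infty$ and $n\gg T\log T$.

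2. **Realizable proper learning without logarithms.** A proper learner attains $O(n\beta+\sqrt{dN})$ regret (Theorem 2). This contrasts with PAC learning, where properness can cost a logarithmic factor (Bousquet et al., 2020).

3. **The cost of batches for unrestricted learners.** Under noise, batching adds $d^{1/3}n^{2/3}$ to the regret, and this term does not grow with $T$ (Theorem 1 and Proposition 2).

**Related work.** Apple tasting is due to Helmbold et al. (2000). Raman et al. (2024) study its adversarial minimax rates, and Devale et al. (2026) study a self-directed version. A shift of the loss turns it into a two-action contextual bandit (Bechavod et al., 2019). For $n=1$, the agnostic rate $\widetilde O(\sqrt{dN})$ is therefore known (Beygelzimer et al., 2011). Dudík et al. (2011) obtain an additive dependence on feedback delay by policy elimination, and Agarwal et al. (2014) need few policy updates. These learners randomize separately for each instance, so they are not proper in the present sense. The exponent $2/3$ in Theorem 1 is the familiar two-batch exponent for bandits (Perchet et al., 2016).

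Our algorithms borrow several ideas. Counting the past policies that would have accepted a point appears in Xu and Zeevi (2020), under a realizable regression model, and in Anonymous (2026). Our greedy use of these counts is analogous to sequential optimal design (Wynn, 1970). Keeping separate data for each accuracy level follows Auer (2002). The realizable algorithm uses the optimal PAC learner of Hanneke (2016) and the exponential mechanism (McSherry and Talwar, 2007). Gupta et al. (2010) applied that mechanism to set cover, and its use against overfitting follows Dwork et al. (2015).

## 2 Model

We use the protocol of Anonymous (2026). Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $P$. In each of $T\ge2$ rounds, $n$ fresh examples are drawn from $\mathcal D$. The learner sees their features, predicts on all of them, and then sees the labels of those it predicted positive, or *accepted*.

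A false positive costs $c_{\rm fp}>0$ and a false negative costs $c_{\rm fn}>0$. Put $b=c_{\rm fp}+c_{\rm fn}$. Write $L_t(h)$ for the loss of $h$ on batch $t$ and $\mathcal L_T$ for the learner's total loss. Given an initial classifier $h_0$, the initialization-adjusted regret is
$$\mathcal R_T=\mathcal L_T-L_1(h_0)-\min_{h\in\mathcal H}\sum_{t=2}^TL_t(h).$$

A *proper* learner implements $h_1=h_0$ and then a single $h_t\in\mathcal H$ in each round $t\ge2$. Our proper learners choose $h_t$ before seeing batch $t$. Our lower bounds also cover learners that see its features first. An *unrestricted* learner may predict arbitrarily in every round, including the first. The distribution is *realizable* if some $h^*\in\mathcal H$ labels it correctly almost surely.

Throughout, $\mathrm{VCdim}(\mathcal H)\le d$, where $1\le d\le N=nT$. Let $B$ be the set of points on which some two members of $\mathcal H$ disagree. Define
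$$Q=d\log(eN/d),\qquad \beta_0=P(B),\qquad \beta=P(B\cap\{h_0=0\}).$$
Note that $\log(eN)\le Q\le N$. The learner knows $\mathcal H,n,T$ and the costs, but not $P$ or $\beta$. We make the usual measurability assumptions. The letter $C$ denotes a universal constant that may vary from line to line.

## 3 Unavoidable Costs

### 3.1 The cost of proper exploration

For unit costs and a class of three singletons, every proper learner has expected regret at least $n\beta_0/3$ on some realizable distribution (Anonymous, 2026, Example 1). Noise forces a larger coefficient. A learner holding a nearly perfect hypothesis must still try every alternative, since one of them might be slightly better.

**Proposition 1 (The linear coefficient).** *Fix the costs, $\bar\beta\in(0,1]$ and $\alpha>0$. There are a class $\mathcal H$ of VC dimension one, an $h_0\in\mathcal H$, and integers $n_0,T_0$ with the following property. If $n\ge n_0$ and $T_0\le T\le n$, then every proper learner has*
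$$\mathbb E[\mathcal R_T]\ge(1-\alpha)\,bn\bar\beta$$
*on some distribution with $\beta\le\beta_0=\bar\beta$.*

### 3.2 Costs that every learner pays

**Proposition 2 (Unrestricted lower bounds).** *Let $c_{\rm fp}=c_{\rm fn}=1$. For each statement below, there are a class of VC dimension $d$ and an $h_0$ in that class for which it holds.*

1. *Every learner has $\mathbb E[\mathcal R_T]\ge\sqrt{dN}/36$ on some realizable distribution.*
2. *If $d\le n$, every learner has $\mathbb E[\mathcal R_T]\ge d^{1/3}n^{2/3}/12$ on some distribution.*

Part 1 extends the singleton construction of Anonymous (2026) from $d=1$ to all $d$. When $d>n$, we have $d^{1/3}n^{2/3}\le\sqrt{dN}$. Thus Proposition 2 and the three-singleton example give all the lower bounds in the table.

## 4 Algorithms

### 4.1 Unrestricted exploration

Uniform exploration is needed only in the first round. After that, our agnostic learner explores using only hypotheses already known to be nearly optimal. It spreads them over the batch so that the positive region of every surviving hypothesis is sampled.

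**Theorem 1 (Unrestricted learning).** *There are unrestricted learners with the following guarantees.*

1. *On every realizable distribution, $\mathbb E[\mathcal R_T]\le Cb\sqrt{dN}$.*
2. *On every distribution, $\mathbb E[\mathcal R_T]\le Cb\,(d^{1/3}n^{2/3}+\sqrt{NQ})$.*

### 4.2 Proper exploration

A proper learner cannot afford to explore the same region afresh at every accuracy level, so it must reuse old batches. But those batches determined what it explored next, which biases the resulting estimates. Both of our algorithms therefore split every batch into *reserve blocks*, one per phase. The $j$th blocks of all batches remain unread until phase $j$ needs them.

**Cover and Learn.** Each phase of the realizable algorithm implements a few surviving hypotheses that together cover almost all of the target's positive region. It learns the labels on the covered region with an optimal PAC learner. The output may be improper, so it is used only to discard hypotheses. The cover is drawn at random, which keeps it from overfitting the unlabeled sample.

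**Theorem 2 (Realizable proper learning).** *There is a randomized proper learner that, on every realizable distribution, satisfies*
$$\mathbb E[\mathcal R_T]\le Cb\,\big(n\beta+\sqrt{dN}\big).$$

**Measure and Scout.** The agnostic algorithm alternates two kinds of rounds. *Measuring* rounds use nearly optimal hypotheses to sharpen the estimates on the explored region. *Scouting* rounds treat unexplored points as slightly better than true positives and implement the best hypothesis under that assumption. The regret of a scouting round is charged to the mass it newly explores, so each point is charged at most once. The extra optimism ensures that, when scouting stops, every surviving hypothesis has little unexplored mass.

**Theorem 3 (Agnostic proper learning).** *For every $\alpha\in(0,1]$, there is a deterministic proper learner that, on every distribution, satisfies*
$$\mathbb E[\mathcal R_T]\le(1+\alpha)\,bn\beta+Cb\,\alpha^{-2}\sqrt{NQ}.$$

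**Corollary 1 (Exact asymptotics).** *Fix $d$, the costs, and $\bar\beta\in(0,1]$. Let $T\to\infty$ and $n/(T\log T)\to\infty$. In the worst case over $(\mathcal H,h_0)$ with $\mathrm{VCdim}(\mathcal H)\le d$, the minimax proper regret over distributions with $\beta\le\bar\beta$ is*
$$(1+o(1))\,(c_{\rm fp}+c_{\rm fn})\,n\bar\beta.$$

*Proof.* In this regime $\sqrt{NQ}=o(n)$. Apply Theorem 3 and Proposition 1 with fixed $\alpha$, and then let $\alpha\to0$. □

## 5 Conclusion

For proper learners, noise changes the worst-case regret by at most a factor of order $\sqrt{\log(eN/d)}$. With large batches, their agnostic regret is asymptotically the cost of exploring the initially rejected part of the disagreement region once, at price $c_{\rm fp}+c_{\rm fn}$ per instance.

Our agnostic upper and lower bounds still differ by that logarithmic factor in the square-root term. We have not optimized the dependence of the sublinear terms on the ratio of the two costs. The algorithms need to know $T$, and we make no claim about their computational efficiency.

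## A Proofs

Let $a=c_{\rm fn}/b$. The loss of $h$ on $(x,y)$ equals $b\,[ay+h(x)(1-y-a)]$.

For the upper bounds, identify each classifier $h$, including $h_0$, with the set $\{x\in B:h(x)=1\}$ and with the indicator of that set. Define
$$\nu(E)=\Pr(X\in E,\,Y=0),\qquad \mu(h)=\nu(h)-aP(h),\qquad \mu_A(h)=\nu(h\cap A)-aP(h).$$
On $\mathcal H$, the population loss equals $b\mu(h)$ plus a constant. Moreover,
$$0\le\mu(h)-\mu_A(h)\le P(h\setminus A),\qquad |\mu(h)-\mu(g)|\le P(h\triangle g).\tag{1}$$

We write $P[f]$ for the mean of $f$. Consider at most $e^Q$ fixed functions with values in $[0,1]$ and an i.i.d. sample of size $m$ with empirical measure $\widehat P$. By Lemma 3 and a union bound, with probability at least $1-N^{-3}$ all these functions satisfy
$$|\widehat P[f]-P[f]|\le C\big(\sqrt{P[f]\,Q/m}+Q/m\big).\tag{2}$$
The right side is at most $P[f]/2+CQ/m$. Hence, on this event, an empirical maximizer $\hat f$ satisfies
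$$P[\hat f]\ge\tfrac14\max_fP[f]-CQ/m.\tag{3}$$

A *net* of a class on a sample consists of one hypothesis for each labeling that the class induces on the sample. Let $G$ be a net of $\mathcal H$ on $\lfloor n/4\rfloor\geq1$ i.i.d. features, and let $g^*$ minimize $\mu$ over $G$. Then $|G|\le e^Q$. Apply Lemma 4 to the sets $h\triangle g$ and use (1). With probability at least $1-N^{-3}$,
$$\mu(g^*)\le\inf_{\mathcal H}\mu+CQ/n.\tag{4}$$

Both agnostic algorithms rest on the following lemma, proved in Appendix A.4.

**Lemma 1 (Greedy coverage and estimation).** *Let $V$ be a nonempty family of at most $e^Q$ sets. For $K:\mathcal X\to\{0,1,\dots\}$, put $v(K)=\max_{h\in V}P[h/(1+K)]$.*

*(a) Let $k\ge0$ and $\eta\ge0$. Suppose that for $0\le i<k$ we have $g_i\in V$, $K_{i+1}=K_i+g_i$, and $P[g_i/(1+K_i)]\ge v(K_i)/4-\eta$. Then*
$$v(K_k)\le8\eta+\frac{201}{k+1}.$$

*(b) Fix sets $h_1,\dots,h_t$, put $K=\sum_sh_s$, and fix $A\subseteq\{K\ge1\}$. For i.i.d. examples $(x_{s,i},y_{s,i})$ with $s\le t$ and $i\le m$, define*
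$$\widehat\mu_A(h)=\frac1m\sum_{s,i}h(x_{s,i})\left[\frac{\mathbb 1\{x_{s,i}\in A\cap h_s\}(1-y_{s,i})}{K(x_{s,i})}-\frac at\right],$$
*where $0/0=0$. With probability at least $1-N^{-3}$,*
$$\max_{h\in V}|\widehat\mu_A(h)-\mu_A(h)|\le C\left(\sqrt{\frac{(v(K)+1/t)\,Q}{m}}+\frac Qm\right).$$

The estimator uses a label from sample $s$ only if $h_s$ accepts the example.

### A.1 Proofs for Section 3

*Proof of Proposition 1.* Choose $M\ge3$ such that $\gamma=1/M$ satisfies $(1-\gamma)^4>1-\alpha$. Let $\mathcal X=\{0,\dots,M\}$. Let $\mathcal H$ consist of the singletons $f_i=\mathbb 1\{x=i\}$ for $i\in[M]$, with $h_0=f_1$. Each $i\in[M]$ has mass $\bar\beta/M$, and the point $0$ has the remaining mass.

Write $p_x=\Pr(Y=1\mid X=x)$. Under $\mathcal D_1$, set $p_1=1-\gamma$ and $p_x=0$ elsewhere. For $i\ge2$, obtain $\mathcal D_i$ from $\mathcal D_1$ by setting $p_i=1$. Under each $\mathcal D_i$, we have $p_i-p_k\ge\gamma$ for all $k\ne i$.

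Let $q=n\bar\beta/M$, and let $N_{t,k}$ count the occurrences of $k$ in batch $t$. Under $\mathcal D_i$, given the past and the features of batch $t$, the mean of $L_t(f_k)-L_t(f_i)$ is
$$b\,[N_{t,k}(1-p_k-a)-N_{t,i}(1-p_i-a)].$$
If all $M$ counts are within $\gamma^2q/2$ of $q$, this is at least $(1-\gamma)bq(p_i-p_k)$. By a Chernoff bound, that condition fails with probability exponentially small in $n$. Writing $h_t=f_{k_t}$ and using $T\le n$, we get
$$\mathbb E_i[\mathcal R_T]\ge(1-\gamma)bq\;\mathbb E_i\sum_{t=2}^T(p_i-p_{k_t})-o(1),\tag{5}$$
where $o(1)\to0$ as $n\to\infty$, uniformly over learners.

For $i\ge2$, let $F_i$ be the event that $f_i$ is never implemented. It has the same probability under $\mathcal D_1$ and $\mathcal D_i$, because the two runs can be coupled until $f_i$ is first implemented. Take $T_0=M^3+1$.

If $\Pr_1(F_i)\ge\gamma$ for some $i\ge2$, then (5) gives
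$$\mathbb E_i[\mathcal R_T]\ge(1-\gamma)bq\gamma^2(T-1)-o(1)\ge(1-\gamma)bn\bar\beta-o(1).$$
Otherwise, under $\mathcal D_1$ each of the $M-1$ alternatives is implemented with probability at least $1-\gamma$, and each has gap $1-\gamma$. Then (5) gives $\mathbb E_1[\mathcal R_T]\ge(1-\gamma)^4bn\bar\beta-o(1)$. In both cases the claim follows for large $n$. □

*Proof of Proposition 2, part 1.* Let $M=\lceil\sqrt{N/d}\rceil+1\le3\sqrt{N/d}$, and let $P$ be uniform on $[d]\times[M]$. Let $\mathcal H$ contain the classifiers that accept at most one point in each of the $d$ rows, with $h_0\equiv0$. Choose the target independently in each row. With probability $1/2$ the row is empty, and otherwise it has one uniformly random positive point.

First-round decisions are independent of the target, and each point is positive with probability at most $1/4$. So in round 1 the expected number of true positives is at most a third of the expected number of false positives. Therefore
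$$\mathbb E[\mathcal R_T]\ge\tfrac23\,\mathbb E[\text{false positives in all rounds}]+\mathbb E[\text{false negatives after round 1}].$$

Fix a row, all features, the learner's randomness, and the targets in the other rows. Let $S$ be the set of points in this row that are ever accepted when the row is empty. Let $N_i$ count the occurrences of its $i$th point after round 1. If the positive point is $i\notin S$, the run is unchanged and has $N_i$ false negatives in this row. The row thus contributes at least
$$\frac{|S|}3+\frac1{2M}\sum_{i\notin S}N_i\ \ge\ \frac1{3M}\sum_{i=1}^M\min\{M,N_i\}.$$

Each $N_i$ is binomial with mean $\lambda=n(T-1)/(dM)\le M$. Since $\min\{M,x\}\ge x-x^2/(4M)$, we have
$$\mathbb E\min\{M,N_i\}\ge\lambda-\frac{\lambda+\lambda^2}{4M}\ge\frac\lambda2.$$
Summing over rows gives $d\lambda/6\ge N/(12M)\ge\sqrt{dN}/36$. Some target attains this average. □

*Proof of Proposition 2, part 2.* Let $P$ be uniform on $[d]$, let $\mathcal H=\{0,1\}^{[d]}$, and let $h_0\equiv0$. Put $R=d^{1/3}n^{2/3}\ge d$. Let $k_x$ be the expected number of first-round occurrences of $x$ that the learner accepts. It does not depend on the label distribution. If $\sum_xk_x>R$, the expected regret exceeds $R$ when $Y\equiv0$.

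Otherwise, put $\Delta=\sqrt{d/(32R)}\le1/4$. Let $\Pr(Y=1\mid x)=1/2+\sigma_x\Delta$ for independent uniform signs $\sigma_x$. On average over the signs, round 1 contributes zero regret. Each later round contributes nonnegative expected regret against the Bayes classifier, which lies in $\mathcal H$.

The laws of the first-round observations under two sign vectors that differ only at $x$ have KL divergence at most $16\Delta^2k_x$. By Pinsker's inequality, a second-round prediction at $x$ differs from the Bayes prediction with probability at least $(1-\sqrt{8\Delta^2k_x})/2$. By Jensen's inequality, the average of this bound over $x$ is at least $1/4$. Each such prediction costs $2\Delta$ in expectation, so the regret is at least $n\Delta/2\ge R/12$. □

### A.2 Proofs for Section 4.1

For small batches we use Theorems 2 and 3, whose proofs do not depend on this subsection.

*Proof of Theorem 1, part 1.* If $n\le\sqrt{dN}$, apply Theorem 2. Otherwise, accept the first $k=\lceil\sqrt{dN}\rceil$ instances of round 1 and follow $h_0$ on the rest. Train the learner of Lemma 5 on these $k$ examples and use its output from then on. Integrating its tail bound gives expected error at most $Cd/k$. The expected regret is at most $b(k+CNd/k)\le Cb\sqrt{dN}$. □

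*Proof of Theorem 1, part 2.* Let $R=d^{1/3}n^{2/3}+\sqrt{NQ}$. If $R>n/4$, apply Theorem 3 with $\alpha=1$. So assume $R\le n/4$, and measure costs in units of $b$.

*Round 1.* Build a net $G$ on the first $\lfloor n/4\rfloor$ features. By (4), competing with $g^*$ in place of $\mathcal H$ costs at most $CNQ/n\le CR$. Call $\mu(h)-\mu(g^*)$ the *excess* of $h$.

Accept the next $\lceil R\rceil$ instances and follow $h_0$ elsewhere, at cost at most $\lceil R\rceil$. Let $\hat h$ be an ERM over $G$ on these $\lceil R\rceil$ examples. By Lemma 4, its expected excess is at most $C\sqrt{d/R}\le CR/n$.

Let $V$ contain the members of $G$ whose empirical loss is within $C\sqrt{Q/R}$ of the minimum. By Hoeffding's inequality, with probability at least $1-N^{-3}$, the set $V$ contains $g^*$ and all its members have excess at most $C\sqrt{Q/R}$.

*Surveys.* A survey of length $m$ predicts the next $m$ examples with members of $V$ and then shrinks $V$. We design it so that, except with probability $CN^{-2}$, it keeps $g^*$ and leaves only hypotheses of excess at most $C\sqrt{Q/m}$. This is trivial if $m<16Q$.

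Otherwise, form $k=\lfloor\sqrt{m/Q}\rfloor$ consecutive groups of $2q$ examples, where $q=\lfloor m/(2k)\rfloor$. Use any member of $V$ on the first group and on leftover examples. On each later group, use a maximizer over $V$ of $\widehat P[h/(1+K)]$. Here $K$ is the sum of the hypotheses used on earlier groups, and $\widehat P$ comes from the first half of the preceding group. These choices need no new labels, so they can be made within a batch.

By (3) and Lemma 1(a), the final $K$ satisfies $v(K)\le C(Q/q+1/k)\le C\sqrt{Q/m}$. The second halves of the groups are independent of all the choices. Apply Lemma 1(b) to them with $A=\{K\ge1\}$. Since $P(h\setminus A)\le v(K)$, inequality (1) gives $|\widehat\mu_A-\mu|\le C\sqrt{Q/m}$ on $V$. Keep the hypotheses whose estimates are within twice this bound of the minimum.

*Schedule.* In round 2, run a survey of length $m_0=\min\{n,\lceil R^{3/2}Q^{-1/2}\rceil\}$ and use $\hat h$ on the rest of the batch. This costs at most $Cm_0\sqrt{Q/R}+CR\le CR$. Then run surveys lasting $1,2,4,\dots$ whole batches until the horizon ends.

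The first of these costs at most
$$Cn\sqrt{Q/m_0}\le C\sqrt{nQ}+Cn(Q/R)^{3/4}\le CR.$$
The last step uses $R^7\ge d^2n^4\sqrt{NQ}\ge n^4Q^3/C$, which holds because $\log^5(eN/d)\le CN/d$.

For $i\ge1$, the survey lasting $2^i$ batches costs at most $C\sqrt{2^inQ}$, and it starts only if $2^{i-1}\le T$. These costs sum to at most $C\sqrt{NQ}$. The failure events have total probability at most $C/N$ and so contribute at most $C$.

After round 1, each example is predicted by a hypothesis chosen independently of it. The costs above therefore bound the expected regret against the best population loss. By Lemma 4, passing to the best hypothesis in hindsight adds at most $C\sqrt{dN}$. □

### A.3 Proofs for Section 4.2

Our proper learners choose $h_t$ before batch $t$ is drawn. Lemma 4 therefore gives
$$\mathbb E[\mathcal R_T]\le b\big(\overline{\mathcal R}+C\sqrt{dN}\big),\qquad \overline{\mathcal R}:=n\sum_{t=2}^T\mathbb E\big[\mu(h_t)-\inf_{\mathcal H}\mu\big].$$
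It suffices to bound $\overline{\mathcal R}$. Each round contributes between $0$ and $n$ to it.

**Grouping rounds.** We may assume that $n\ge\sqrt{dN}$ in Theorem 2 and that $n\ge\alpha^{-2}\sqrt{NQ}$ in Theorem 3. Suppose the relevant condition fails, and put $M=2\sqrt{dN}$ or $M=3\alpha^{-2}\sqrt{NQ}$, respectively. It is enough to show $\overline{\mathcal R}\le CM$, which is trivial if $N\le2M$.

Otherwise, merge each $\lceil M/n\rceil$ consecutive rounds into one, padding the last group with fictitious rounds. The new parameters satisfy $M\le n'\le2M$, $N\le N'\le3N$ and $Q'\le3Q$, so the condition holds for them. In the first group, implement $h_0$ and then any hypothesis, and ignore the labels. This costs at most $2M$ and simulates an all-negative initial classifier. The large-batch bound, with $\beta\le1$, shows that the remaining groups cost at most $CM$.

#### A.3.1 Cover and Learn

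We first show how to select a cover from a small unlabeled sample. Sample points are counted with multiplicity.

**Lemma 2 (Random cover).** *Fix a set $A$, a nonempty finite family $G$ of sets, and $z\ge\log(eN|G|)$. For $S\subseteq G$, let $W_S=(\bigcup_{g\in S}g)\setminus A$. Draw $U\sim P^u$, and then draw $S$ with probability*
$$p(S\mid U)\propto\exp\big(|U\cap W_S|-2z|S|\big).$$
*Then $\mathbb E|S|\le e^2(u/z)\,\mathbb E[P(W_S)]+1/N$. Also, for each fixed $g\in G$, with probability at least $1-1/N$,*
$$P\big(g\setminus(A\cup W_S)\big)\le15z/u.$$

*Proof.* Replacing one point of $U$ changes each weight, and the normalizing sum, by a factor of at most $e$. By Bayes' rule, given $S$ and the other points, each point of $U$ has density in $[e^{-2},e^2]$ with respect to $P$. By averaging, the same holds given $S$ and any subset of the other points.

The normalizing sum is at least one, because of the term $S=\emptyset$. Hence
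$$\mathbb E\exp\big(z|S|-|U\cap W_S|\big)\le\sum_Se^{-z|S|}\le\exp(|G|e^{-z})\le e^{1/N}.$$
Jensen's inequality and the upper density bound give $z\,\mathbb E|S|\le e^2u\,\mathbb E[P(W_S)]+1/N$. This proves the first claim.

Let $D_S=g\setminus(A\cup W_S)$. If $g\in S$, this set is empty. If $g\notin S$, then
$$p(S\cup\{g\}\mid U)=p(S\mid U)\,e^{|U\cap D_S|-2z}.$$
Summing over $S$ gives $\mathbb E\,e^{|U\cap D_S|}\le1+e^{2z}$. Applying the lower density bound to one point at a time gives
$$\mathbb E\big[e^{|U\cap D_S|}\,\big|\,S\big]\ge\big(1+(e-1)e^{-2}P(D_S)\big)^u\ge e^{uP(D_S)/5}.$$
Thus $\mathbb E\,e^{uP(D_S)/5}\le2e^{2z}$. By Markov's inequality, the second claim fails with probability at most $2e^{-z}\le1/N$. □

Assume $n\ge\sqrt{dN}$, that is, $n\ge dT$. Let $C_1,C_2$ be large universal constants. Put $\varepsilon_j=2^{-j}$, and let $J$ be the largest integer with $\varepsilon_J\ge C_1\sqrt{d/N}$. If $J\le0$, Theorem 2 is trivial. For $1\le j\le J$, define
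$$u_j=\lceil C_2Q/\varepsilon_j\rceil,\qquad z_j=\frac{\varepsilon_ju_j}{450},\qquad\lambda_j=\frac{2^{(j-J)/2}n}{32},\qquad\delta_j=4^{j-J-1}.$$

The last $\lceil n/2\rceil$ features of each batch join a queue of unlabeled data. From the rest of the batch, form disjoint reserve blocks $1,\dots,J$ with independent Poisson sizes of means $\lambda_1,\dots,\lambda_J$. If the blocks ever fail to fit, the learner uses an arbitrary hypothesis from then on.

**Algorithm 1: Cover and Learn**

1. Implement $h_0$. Set $V=\mathcal H$ and $A=h_0$.
2. For $j=1,\dots,J$:
   - **Wait.** Implement any member of $V$ until the queue holds at least $3u_j$ features. Remove the next three samples $U_1,U_2,U_3$, each of size $u_j$.
   - **Cover.** Let $G$ be a net of $V$ on $U_1$. Draw $S$ as in Lemma 2, using $U_2$ and $z_j$. Implement each $g\in S$ for one round, updating $A\leftarrow A\cup g$.
   - **Learn.** From round 1 and every covering round so far, take the examples in reserve block $j$ that lie in the part of $A$ added in that round. Shuffle them and run the learner of Lemma 5. Let $f$ be the positive region of its output within $A$.
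   - **Eliminate.** Replace $V$ by $\{h\in V:\widehat P_{U_3}(h\triangle f)\le\varepsilon_j/4\}$, unless this set is empty.
3. Implement any member of $V$ in all remaining rounds.

*Proof of Theorem 2.* Since $\sum_j\lambda_j\le n/8$, the blocks fail to fit in one of the $T$ batches with probability at most $Te^{-n/C}$. As $T\le n$, this contributes at most $n^3e^{-n/C}\le C$ to $\overline{\mathcal R}$. We may therefore analyze an ideal process in which the blocks come from unlimited independent supplies. We let it run through all $J$ phases but charge only the first $T$ rounds.

Say that phase $j$ *succeeds* if, at its end,
$$h^*\in V\qquad\text{and}\qquad P(h\triangle h^*)\le\varepsilon_j\ \text{ for all }h\in V.\tag{6}$$
Initially (6) holds with $j=0$. We claim that, given that all earlier phases succeed, phase $j$ fails with probability at most $2\delta_j+3/N$.

*Covering the target.* Let $\Pi$ be the growth function of $\mathcal H$. Sauer's lemma gives $\log(eN\,\Pi(2u_j))\le CQ\log C_2$, whereas $\varepsilon_ju_j\ge C_2Q$. For large $C_2$, it follows that $z_j\ge\log(eN|G|)$. It also follows that Lemma 4(a), with sample size $u_j$ and $\delta=1/N$, has additive error at most $\varepsilon_j/30$ for the sets $h\triangle g$, and for the sets $h\triangle f$ with $f$ fixed.

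Let $g\in G$ agree with $h^*$ on $U_1$. Except with probability $1/N$, we have $P(g\triangle h^*)\le\varepsilon_j/30$. By Lemma 2, except with a further probability $1/N$, we have $P(g\setminus A)\le\varepsilon_j/30$ after covering.

*Learning on the cover.* No decision so far has used a reserve block with index $j$. Condition on everything outside these blocks. The parts of $A$ added in different rounds are then fixed and disjoint. So the pooled sample is a fully labeled Poisson process on $A$ with intensity $\lambda_jP$.

If $\lambda_jP(A)\ge8\log(1/\delta_j)$, its size is at least $\lambda_jP(A)/2$ except with probability $\delta_j$, and Lemma 5 applies to $P(\cdot\mid A)$. Otherwise, we bound the error by $P(A)$. In either case, except with probability $2\delta_j$,
$$P\big((f\triangle h^*)\cap A\big)\le\frac{C(d+\log(1/\delta_j))}{\lambda_j}\le C\,2^{J-j}\frac dn\le\frac{\varepsilon_j}{30}.$$
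The last step uses $d/n\le\sqrt{d/N}$ and a large $C_1$. Altogether, $P(f\triangle h^*)\le\varepsilon_j/10$.

*Elimination.* The sample $U_3$ is independent of $f$. Except with probability $1/N$, Lemma 4(a) gives $\widehat P_{U_3}(h^*\triangle f)\le\varepsilon_j/5+\varepsilon_j/30\le\varepsilon_j/4$, so $h^*$ survives. On the same event, every survivor has $P(h\triangle f)\le\varepsilon_j/2+\varepsilon_j/30$. This gives (6) and proves the claim.

*Regret.* As long as the earlier phases have succeeded, each round in phase $j$ costs at most $n\varepsilon_{j-1}$. There are four contributions.

- *Covering rounds.* By Lemma 2, their conditional expected cost in phase $j$ is at most $Cn\,\mathbb E[P(W_S)]+\varepsilon_{j-1}$. The sets $W_S$ from different phases are disjoint subsets of $B\setminus h_0$. The total is at most $Cn\beta+2$.
- *Waiting rounds.* Phases $1,\dots,j$ use at most $CQ/\varepsilon_j$ queued features. Round $t\ge2$ can be a waiting round of phase $j$ only if $(t-1)n/2<CQ/\varepsilon_j$. These rounds therefore cost at most $CQ$ per phase. The total is at most $CQJ\le Cd\log^2(eN/d)\le C\sqrt{dN}$.
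- *Rounds after the first failure.* The sets $V$ are nested. If phase $j$ is the first to fail, all later rounds together cost at most $N\varepsilon_{j-1}$. The expected total is at most $\sum_jN\varepsilon_{j-1}(2\delta_j+3/N)\le CN\varepsilon_J+C$.
- *Rounds after all phases succeed.* These cost at most $N\varepsilon_J$.

Since $N\varepsilon_J\le2C_1\sqrt{dN}$, we obtain $\overline{\mathcal R}\le C(n\beta+\sqrt{dN})$. □

#### A.3.2 Measure and Scout

We prove Theorem 3 with coefficient $1+7\alpha$ for $\alpha\le1/7$. Rescaling $\alpha$ then gives the statement. By grouping rounds, assume $n\ge\alpha^{-2}\sqrt{NQ}$. Then
$$Q/n\le\alpha^2\sqrt{Q/N},\qquad Q/n\le\alpha^4/T.\tag{7}$$

Let $J=\lceil\log_4T\rceil$. For a large universal constant $C_3$ and $0\le j\le J$, now put
$$\varepsilon_j=C_3\,8^{(J-j)/2}\sqrt{Q/N}.$$
Split each batch by position into disjoint blocks:

- a *net block* and a *control block*, each of size $m=\lfloor n/4\rfloor$;
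- reserve blocks $j=0,\dots,J$, of sizes $m_j=\lfloor2^{j-J}n/4\rfloor\ge2^{j-J}n/8$.

At any time, $K$ denotes the sum of all classifiers implemented so far. The symbols $\widehat P$ and $\widehat\nu$ denote the empirical versions of $P$ and $\nu$ on the control block of the latest completed batch.

**Algorithm 2: Measure and Scout** (halt when round $T$ ends)

1. Implement $h_0$. Let $G$ be a net of $\mathcal H$ on the first net block. Set $V=G$ and $A=h_0$.
2. For $j=0,\dots,J$:
   - **Measure.** In each of the next $4^j-1$ rounds, implement a maximizer over $V$ of $\widehat P[h/(1+K)]$. Then set $A_j=A$. Compute $\widehat\mu_{A_j}$ as in Lemma 1(b), using reserve block $j$ of all completed batches. Set $\widetilde\mu=\widehat\mu_{A_j}$.
   - **Scout.** Let $g$ minimize $s(h)=\widetilde\mu(h)-\alpha\widehat P(h\setminus A)$ over $V$. If $\widehat P(g\setminus A)\le2\varepsilon_j/\alpha$, go to Eliminate. Otherwise, implement $g$ and add $\widehat\nu((h\cap g)\setminus A)$ to $\widetilde\mu(h)$ for every $h\in V$. Then set $A\leftarrow A\cup g$ and repeat Scout.
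   - **Eliminate.** Replace $V$ by $\{h\in V:\widetilde\mu(h)\le s(g)+11\varepsilon_j/\alpha\}$.

The algorithm uses only observed labels, and $A\subseteq\{K\ge1\}$ at all times. The final minimizer $g$ always survives elimination, so $V$ is never empty. Since $4^J\ge T$, the phases cover the whole horizon.

*Proof of Theorem 3.* With probability at least $1-C/N$, the following four statements hold.

1. The net satisfies (4).
2. After every round, (2) holds for the functions $h/(1+K)$ and $\mathbb 1_{h\setminus A}$ with $h\in G$. Indeed, $G$ and the updated $K$ and $A$ are determined before that round's control block is read.
3. The bound of Lemma 1(b) holds in every phase. To see this for phase $j$, condition on all data outside the reserve blocks with index $j$. This fixes the time at which those blocks are opened, the classifiers implemented until then, and $V$ and $A_j$.
4. Throughout scouting in phase $j$, every $h\in V$ satisfies
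$$\big|\widetilde\mu(h)-\widehat\mu_{A_j}(h)-\nu\big((h\cap A)\setminus A_j\big)\big|\le C\Big(\sqrt{P(h\setminus A_j)\,Q/n}+Q/n\Big).\tag{8}$$

To verify the fourth statement, condition on the history when scouting starts, and reveal the control examples one at a time. Each update counts negative examples in a set $(h\cap g)\setminus A$ that is chosen before the batch. These sets are disjoint subsets of $h\setminus A_j$. The centered counts thus form a martingale with increments bounded by one and total conditional variance at most $mP(h\setminus A_j)$. Lemma 3 and a union bound give (8).

We work on this event and prove by induction that, after phase $j$, we have $g^*\in V$ and
$$P(h\setminus A)\le\frac{12\varepsilon_j}{\alpha^2},\qquad\mu(h)-\mu(g^*)\le\frac{28\varepsilon_j}{\alpha^2}\qquad\text{for all }h\in V.\tag{9}$$

*Accuracy of the estimates.* By (3), (7) and Lemma 1(a), measuring ends with $v(K)\le C(Q/n+4^{-j})\le C4^{-j}$. At least $4^j$ batches are complete at that time. Lemma 1(b) and (7) give
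$$\max_{h\in V}|\widehat\mu_{A_j}(h)-\mu_{A_j}(h)|\le C\left(\sqrt{\frac{2^{J-j}Q}{4^jn}}+\frac{2^{J-j}Q}n\right)\le C\,8^{(J-j)/2}\sqrt{\frac QN}\le\varepsilon_j.$$

The right side of (8) is also at most $\varepsilon_j$ when $C_3$ is large. For $j=0$, it is at most $C\sqrt{Q/n}\le C2^J\sqrt{Q/N}$. For $j\ge1$, the induction hypothesis gives $P(h\setminus A_j)\le34\varepsilon_j/\alpha^2$. By (7), the right side is then at most
$$C\Big(\big(\varepsilon_j\sqrt{Q/N}\big)^{1/2}+\sqrt{Q/N}\Big)\le\varepsilon_j.$$
By (2), the same bound applies to the error of $\widehat P(h\setminus A)$.

Write $\varepsilon=\varepsilon_j$ and $u(h)=P(h\setminus A)$. Throughout scouting, every $h\in V$ therefore satisfies
$$|\widetilde\mu(h)-\mu_A(h)|\le2\varepsilon,\qquad|\widehat P(h\setminus A)-u(h)|\le\varepsilon.$$
Combining this with (1), each minimizer $g$ satisfies
$$s(g)\le s(g^*)\le\mu(g^*)+3\varepsilon,\qquad\mu(g)\le s(g)+3\varepsilon+(1+\alpha)u(g).\tag{10}$$

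*Scouting rounds.* If $g$ is implemented, then $u(g)\ge\varepsilon/\alpha$. So (10) yields
$$\mu(g)-\mu(g^*)\le(1+7\alpha)\,u(g).\tag{11}$$

*Elimination.* When scouting stops, $u(g)\le3\varepsilon/\alpha$. By (1), the optimality of $g^*$, and (10),
$$\widetilde\mu(g^*)\le\mu(g)+2\varepsilon\le s(g)+11\varepsilon/\alpha.$$
Hence $g^*$ survives. Every survivor $h$ has $s(h)\ge s(g)$, so
$$\alpha\widehat P(h\setminus A)=\widetilde\mu(h)-s(h)\le11\varepsilon/\alpha.$$
This gives $u(h)\le12\varepsilon/\alpha^2$. Finally,
$$\mu(h)\le\widetilde\mu(h)+2\varepsilon+u(h)\le\mu(g^*)+5\varepsilon+\frac{11\varepsilon}\alpha+\frac{12\varepsilon}{\alpha^2},$$
which proves (9).

*Regret.* A scouting round increases $P(A)$ by exactly $u(g)$, and the total increase is at most $\beta$. By (11), all scouting rounds together cost at most $(1+7\alpha)n\beta$ relative to $g^*$.

Phase $0$ has no measuring rounds. By (9), the measuring rounds of the other phases cost at most
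$$\sum_{j=1}^Jn4^j\,\frac{28\varepsilon_{j-1}}{\alpha^2}\le\frac{Cn4^J}{\alpha^2}\sqrt{\frac QN}\;\sum_{j=1}^J2^{-(J-j)/2}\le\frac{C\sqrt{NQ}}{\alpha^2}.$$
The net error (4) contributes $CNQ/n\le C\sqrt{NQ}$, and the failure event contributes at most $C$. Therefore $\overline{\mathcal R}\le(1+7\alpha)n\beta+C\alpha^{-2}\sqrt{NQ}$. □

### A.4 Proof of the key lemma

*Proof of Lemma 1.* (a) The numbers $v_i=v(K_i)$ are nonincreasing and at most one. Assume $v_k>8\eta$, since otherwise there is nothing to prove. Then $P[g_i/(1+K_i)]\ge v_i/8$ for all $i<k$.

Fix an integer $r\ge0$ and let $w=2^rv_k$. The indices $i<k$ with $w\le v_i<2w$ form an interval. Suppose it is nonempty, and write it as $i_0\le i<i_0+L$. Using $\log(1+x)\ge x/2$ on $[0,1]$, telescoping, and Jensen's inequality,
$$\frac{Lw}{16}\le P\left[\log\frac{1+K_{i_0+L}}{1+K_{i_0}}\right]\le\log\left(1+\sum_{i=i_0}^{i_0+L-1}P\left[\frac{g_i}{1+K_{i_0}}\right]\right)\le\log(1+2Lw).$$
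This forces $Lw\le100$. Summing over $r$ gives $k\le200/v_k$, and hence $(k+1)v_k\le201$.

(b) Since $\sum_sh_s/K=1$ on $A$, the estimator is unbiased. Its $mt$ summands are independent and lie in $[-1,1]$. Their second moments sum to at most
$$m\big(P[\mathbb 1_{h\cap A}/K]+1/t\big)\le m\big(2v(K)+1/t\big).$$
Apply Lemma 3 with $z=CQ$ and take a union bound over $V$. □

## B Background Technical Lemmas

The proofs above use the following published results.

**Lemma 3 (Freedman, 1975).** *Let $(S_k)$ be a martingale with $S_0=0$, increments bounded by $L$ in absolute value, and total conditional variance at most $v$ almost surely. For every $z>0$,*
$$\Pr\Big(\max_k|S_k|>\sqrt{2vz}+2Lz/3\Big)\le2e^{-z}.$$

**Lemma 4 (VC bounds; Anthony and Shawe-Taylor, 1993; Devroye and Lugosi, 2001).** *Consider an i.i.d. sample of size $m$.*

*(a) Let $\mathcal A$ be a class of sets with growth function $\Pi_{\mathcal A}$, and let $\eta=C\log(2\Pi_{\mathcal A}(2m)/\delta)/m$. With probability at least $1-\delta$, every $E\in\mathcal A$ satisfies $\widehat P(E)\le2P(E)+\eta$ and $P(E)\le2\widehat P(E)+\eta$.*

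*(b) If $\mathrm{VCdim}(\mathcal H)\le d$, then $\Pi_{\mathcal H}(m)\le(em/d)^d$ for $m\ge d$ (Sauer's lemma). The sets $h\triangle g$ have growth function at most $\Pi_{\mathcal H}^2$.*

*(c) If $\mathrm{VCdim}(\mathcal H)\le d$, the expected supremum over $\mathcal H$ of the absolute difference between average empirical loss and population loss is at most $Cb\sqrt{d/m}$.*

**Lemma 5 (Hanneke, 2016).** *Every class of VC dimension at most $d$ has a possibly improper learner with the following guarantee. For every realizable distribution and every $\delta\in(0,1)$, its output on $m$ i.i.d. examples has error at most $C(d+\log(1/\delta))/m$ with probability at least $1-\delta$.*
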